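# Minimax experimental design without joint sampling: The price of independence in least squares regression

Claude

*Autonomous unpublished manuscript*

## Abstract

An experimenter holding $n$ vectors in $\mathbb R^d$ with arbitrary hidden responses wants to recover the least squares coefficients while paying for few responses. Dereziński, Clarkson, Mahoney and Warmuth proposed combining $d$ jointly sampled vectors with an i.i.d. importance sample. Their budget for accuracy $\epsilon$ is $O(d\log n+\phi/\epsilon)$, where $\phi$ is the trace of the inverse Gram matrix. We show that the joint part cannot be removed, even if unbiasedness is given up and success is required only with constant probability.

We consider weighted least squares with i.i.d. draws or independent inclusions, allowing any sampling probabilities and any nonnegative, possibly random, weights. For $\epsilon$ below a constant multiple of $\phi/d$, the worst-case number of responses is
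$$\Theta\big(d\log d+\phi/\epsilon+d\,(\lambda/\epsilon)^{1/4}\big),$$
where $\lambda$ is the largest eigenvalue of the inverse Gram matrix. In particular, there are matrices on which every such design needs $\Omega(d^{5/4})$ responses while volume sampling needs $O(d\log d)$. The fourth-root term is caused by a bias that no choice of independent weights can cancel, which we establish by a rank argument.

## 1 Introduction

Let $X\in\mathbb R^{n\times d}$ have full column rank and rows $x_1^\top,\dots,x_n^\top$, and let $y\in\mathbb R^n$ be a fixed vector of hidden responses. Write $w^*=X^\dagger y$ for the least squares solution and $\xi=y-Xw^*$ for its residual. We want to query few entries of $y$ and return $\widehat w$ with $\|\widehat w-w^*\|^2\le\epsilon\|\xi\|^2$. The relevant spectral parameters are
$$\phi(X)=\operatorname{tr}\big((X^\top X)^{-1}\big),\qquad \lambda(X)=\big\|(X^\top X)^{-1}\big\|,$$
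which satisfy $\lambda\le\phi\le d\lambda$. Row $i$ has *leverage score* $l_i=x_i^\top(X^\top X)^{-1}x_i$ and *inverse score* $v_i=x_i^\top(X^\top X)^{-2}x_i$.

Sampling by leverage scores succeeds with constant probability after $O(d\log d+d\lambda/\epsilon)$ queries (Drineas et al., 2006; Woodruff, 2014). Dereziński, Clarkson, Mahoney and Warmuth (2019), henceforth DCMW, introduced inverse scores in order to replace $d\lambda$ by $\phi$, the quantity that governs classical A-optimal design.

**Theorem 1 (DCMW).** *For every $X$ and $\epsilon>0$, some randomized estimator reads $O(d\log n+\phi(X)/\epsilon)$ responses and satisfies $\mathbb E\widehat w=w^*$ and $\mathbb E\|\widehat w-w^*\|^2\le\epsilon\|\xi\|^2$ for every $y$.*

Their estimator solves a weighted least squares problem on a sample with two parts. First, $d$ rows are drawn jointly by *volume sampling*, with probability proportional to their squared determinant. The other rows are drawn i.i.d. from a mixture of the uniform, leverage score and inverse score distributions.

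In their account the i.i.d. part determines the sample size, while the volume sample provides unbiasedness and controls rare events. The volume sample is also the expensive part to generate. Can it be dropped if a constant probability of success is enough? We show that dropping it costs a polynomial factor, however the probabilities and weights are retuned, and we determine that cost up to constants.

### 1.1 Experimental design with independent sampling

For $\omega\in[0,\infty)^n$ let $\Omega=\operatorname{diag}(\omega)$. Call $\omega$ *regular* if $X^\top\Omega X$ is invertible, and *singular* otherwise. For regular $\omega$ put
$$\Gamma_X(\omega)=(X^\top\Omega X)^{-1}X^\top\Omega .$$

**Definition.** A *weighted design* is a random vector $\omega\in[0,\infty)^n$ whose law may depend on $X$ but not on $y$. It queries $S=\{i:\omega_i>0\}$ and returns $\widehat w=\Gamma_X(\omega)y$. Its *size* is $\mathbb E|S|$. It is *$\epsilon$-accurate* if, for every $y\in\mathbb R^n$,
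$$\Pr\big(\omega\text{ is regular and }\|\widehat w-w^*\|^2\le\epsilon\|\xi\|^2\big)\ge0.9 .$$
It is *independent* if it has one of the following forms:

- **(a)** $\omega=\sum_{t=1}^K\gamma_te_{\pi_t}$ for some $K$, where the pairs $(\pi_t,\gamma_t)\in[n]\times[0,\infty)$ are i.i.d.;
- **(b)** the coordinates $\omega_1,\dots,\omega_n$ are independent.

The weights need not be inverse probabilities and need not have finite moments. Repeated queries are free, and form (b) allows some rows to be chosen deterministically. Throughout, $c$ and $C$ denote positive absolute constants whose values may change between occurrences. Our main result is the following.

**Theorem 2.** *Let $d\ge C$, $\ 0<\lambda\le\phi\le d\lambda$ and $0<\epsilon\le c\,\phi/d$. Set*
$$k_0=d\log d+\frac\phi\epsilon+d\Big(\frac\lambda\epsilon\Big)^{1/4}.$$
*There is a matrix $X$ with $d$ columns, $\phi(X)\le\phi$ and $\lambda(X)\le\lambda$, such that:*

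1. *every $\epsilon$-accurate independent design for $X$ has size at least $c\,k_0$;*
2. *one volume sample together with i.i.d. leverage score draws gives an $\epsilon$-accurate weighted design for $X$ of size $O(d\log d+\phi/\epsilon)$.*

The lower bound is attained by the i.i.d. distribution of DCMW, provided the usual weights $1/(kq_i)$ are replaced by the corrected weights of Niu et al. (2025).

**Theorem 3.** *Let $X$ be any matrix of full column rank, let $k\ge Cd\log(2d)$, and let $q$ be a distribution with $q_i\ge\frac14\max\{l_i/d,\ v_i/\phi(X)\}$. Draw $k$ rows i.i.d. from $q$, giving each draw of row $i$ the weight $1/(kq_i-l_i)$. Then for every $y$, with probability at least $0.9$, the weights are regular and*
$$\|\widehat w-w^*\|^2\le C\Big(\frac{\phi(X)}k+\lambda(X)\frac{d^4}{k^4}\Big)\|\xi\|^2 .$$

### 1.2 Minimax-optimal independent design

Let $k^*_{\rm ind}(d,\phi,\lambda,\epsilon)$ be the infimum of the sizes of $\epsilon$-accurate independent designs, in the worst case over matrices with $d$ columns, $\phi(X)\le\phi$ and $\lambda(X)\le\lambda$.

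**Corollary 4.** *In the parameter range of Theorem 2,*
$$k^*_{\rm ind}(d,\phi,\lambda,\epsilon)=\Theta\big(d\log d+\phi/\epsilon+d(\lambda/\epsilon)^{1/4}\big).$$

We spell out four consequences.

1. *Well-conditioned matrices.* If $\phi=\Theta(d\lambda)$, the second term dominates the third. This is why the new term does not appear in bounds on prediction error, where one may assume $X^\top X=I$.

2. *A few poorly determined directions.* Inverse scores were designed for this case. With $\phi=\lambda=1$ and $\epsilon=c/d$, independent designs need $\Theta(d^{5/4})$ responses. On the same hard matrix, making just $d$ of the draws dependent reduces this to $O(d\log d)$.

3. *Onset of the A-optimal rate.* Independent designs guarantee accuracy $O(\phi/k)$ once $k$ is of order $d\log d+d^{4/3}(\lambda/\phi)^{1/3}$. Within the range of Theorem 2, they cannot do so earlier.

4. *The proof of Theorem 1.* DCMW bound $\|(X^\top\Omega X)^{-1}X^\top X\|$ by $2$ whenever $X^\top\Omega X\succeq\frac12X^\top X$. This is valid when $X^\top X=I$, which covers their theorem on prediction error. In general the product is not symmetric, and only its eigenvalues are bounded. If the step held, it would make their i.i.d. sample alone $\epsilon$-accurate at size $O(d\log d+\phi/\epsilon)$, contradicting Theorem 2.

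The statement of Theorem 1 nevertheless holds, by a standard control variate step. Using $O(d\log d)$ responses, obtain $w_0$ with $\mathbb E\|y-Xw_0\|^2\le2\|\xi\|^2$ (Dereziński et al., 2022). Add to it the average of $(X^\top X)^{-1}x_i(y_i-x_i^\top w_0)\,\phi/v_i$ over $s$ fresh indices drawn with probabilities $v_i/\phi$. Given $w_0$, the result has mean $w^*$ and mean squared error at most $\phi\|y-Xw_0\|^2/s$. This estimator uses the full Gram matrix after sampling. Our lower bound concerns estimators that solve the weighted subproblem.

### 1.3 Construction of the hard matrix

For one fixed sampling scheme, the bias can be read from a Taylor expansion. A lower bound for all independent designs is harder for two reasons. The designer can tune the weights so that bias terms cancel. The designer can also make some weights far noisier than others, so that high-order terms in the former outweigh low-order terms in the latter.

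We use a fixed block $X_0=\begin{bmatrix}I\\R\end{bmatrix}$ in which $R$ has low rank but the entrywise cube of $R$ is diagonally dominant. The right half of $X_0^\dagger$ has low rank. Under independent weights, the expectation of its estimate contains a copy of the entrywise cube, with rows and columns scaled by the variances of the weights. Diagonal scaling cannot reduce rank, so the bias is at least of the order of the smallest variance squared.

We then take $\Theta(d)$ copies of the block. With $k$ responses, the weights in a typical copy have relative variance $\Omega(d/k)$. Finally, we choose the spectrum of $X$ so that the biases of the copies add up in its poorly determined directions.

## 2 Related work

**Subset selection for worst-case regression.** Chen and Price (2019) showed that $\Theta(d/\epsilon)$ responses are necessary and sufficient for prediction error. Dereziński et al. (2018, 2022) obtained unbiased estimators from $O(d\log d+d/\epsilon)$ responses. DCMW proved a lower bound of order $\phi/k$ on their minimax value. These lower bounds apply equally to joint designs, so they cannot detect a cost of independence. The known costs are the coupon collector's logarithm and the failure of exact unbiasedness and of bounds in expectation (Dereziński and Warmuth, 2018). The first two terms of $k_0$ come from these familiar mechanisms.

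**Bias of row sampling.** Dereziński et al. (2021) proved an inversion bias lower bound for a particular approximate leverage score distribution. The closest work to ours is Niu et al. (2026). They exhibit a matrix and a sampling distribution for which least squares with the usual weights has squared bias $\Omega(d^2/k^2)$, even after scalar rescaling. They also show that the weights of Niu et al. (2025) reduce the squared bias to $\widetilde O(d^3/k^3)$. Both of these lower bounds can be evaded by changing the weights, whereas Theorem 2 holds for all probabilities and weights at once. Theorem 3 replaces the cubic term by a quartic one and bounds the fluctuations by $\phi/k$.

**Error in a few directions.** Price et al. (2017) showed that leverage score sampling with $d^{3/2}$ rows can fail a coordinatewise guarantee. Their result also concerns one sampling scheme. In regression adjustment for randomized trials with $k$ units, the conditions $d\ll k^{2/3}$ (Lei and Ding, 2021) and $d\ll k^{3/4}$ (Chiang et al., 2023) appear, up to logarithms, as sufficient conditions for particular corrected estimators.

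**Techniques.** The expansion behind Theorem 3 and the variables $\theta_j$ in Section 3 come from multiple scattering theory. There, the first correction to the coherent potential approximation is known to be of fourth order (Soven, 1967; Velický et al., 1968). Comparing the rank of a matrix with that of its entrywise powers is a familiar device in combinatorics (Alon, 2009).

## 3 Least squares with independent weights

We first define the block. Its dimensions are absolute constants. They are very large, and we have made no attempt to optimize them or the constants that depend on them.

Let $r=2^{40}$ and $N=5r$. For $h=0,\dots,4$, rotate the standard basis of $\mathbb R^2$ by $h\pi/10$ and form all $40$-fold tensor products of its two vectors. This gives five orthonormal bases of $\mathbb R^r$, whose vectors we list as $a_1,\dots,a_N$. Vectors from different bases are never orthogonal.

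Fix $a_j$. The sum of $|a_i^\top a_j|^3$ over another basis, at relative angle $\psi\in\{\pi/10,\dots,4\pi/10\}$, equals $(\cos^3\psi+\sin^3\psi)^{40}\le0.9^{40}$. Hence
$$\sum_{i\ne j}|a_i^\top a_j|^3\le\tfrac1{12}\qquad\text{for every }j. \tag{1}$$
The matrix $R=\frac15[a_i^\top a_j]_{i,j}$ is an orthogonal projection of rank $r$. Define
$$X_0=\begin{bmatrix}I\\R\end{bmatrix}\in\mathbb R^{2N\times N},\qquad P=X_0X_0^\dagger=\begin{bmatrix}I-R/2&R/2\\R/2&R/2\end{bmatrix}.$$
The rows of $X_0$ have norm at most $1$, we have $X_0^\top X_0\succeq I$, and the graph of nonzero entries of $P$ is connected.

For a diagonal matrix of order $2N$, subscripts $1$ and $2$ denote its upper and lower halves. The last $N$ columns of $\Gamma_{X_0}(\omega)$ form the matrix
$$T(\omega)=(\Omega_1+R^\top\Omega_2R)^{-1}R^\top\Omega_2 .$$
In particular, the last $N$ columns of $X_0^\dagger$ form $T(\mathbf 1)$, which has rank $r$.

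**Lemma 5 (Ben-Tal and Teboulle, 1990).** *For regular $\omega$ we have $\Gamma_X(\omega)y=\sum_Bp_BX_B^{-1}y_B$. The sum is over sets $B$ of $d$ linearly independent rows, and $p$ is the probability distribution with $p_B\propto\det(X_B)^2\prod_{j\in B}\omega_j$.*

Thus $\|\Gamma_{X_0}(\omega)\|\le C$ for all regular $\omega$. For positive weights,
$$\frac{\partial p_B}{\partial\log\omega_j}=p_B\Big(\mathbf 1_{j\in B}-\sum_{B'\ni j}p_{B'}\Big).$$
So each partial derivative of $T$ in the variables $\log\omega_j$, of any fixed order, is a polynomial in the $p_B$ and is uniformly bounded.

The next lemma is the core of the lower bound.

**Lemma 6.** *There are $\delta,c>0$ with the following property. Let $\omega_1,\dots,\omega_{2N}$ be independent and positive, with $\Pr(|\omega_j-1|>\delta)\le\delta$ for all $j$. Then every matrix $T^*$ of rank at most $r$ satisfies*
$$\|\mathbb E\,T(\omega)-T^*\|\ge c\,\min_j\big(\operatorname{Var}[e^{-\omega_j}]\big)^2 .$$

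**Proof.** Here $o(1)$ denotes a quantity that tends to zero with $\delta$, uniformly over the laws of the weights.

*Centering.* Let $\chi(x)=\max\{-1,\min\{1,x\}\}$. By continuity there is $\alpha_j$ such that $\zeta_j=\log\omega_j-\alpha_j$ satisfies $\mathbb E\chi(\zeta_j)=0$. Put $s_j=\mathbb E\chi(\zeta_j)^2$. The hypothesis gives $\alpha_j=o(1)$ and $s_j=o(1)$. The function $x\mapsto\exp(-e^x)$ is $1$-Lipschitz with values in $[0,1]$, so $\operatorname{Var}[e^{-\omega_j}]\le s_j$. It therefore suffices to prove the bound $c\min_js_j^2$, and we may assume that every $s_j$ is positive.

Let $D=\operatorname{diag}(e^{\alpha_j/2})$. Replacing $R$ by $D_2RD_1^{-1}$ and $\omega_j$ by $e^{\zeta_j}$ replaces $T(\omega)$ by $D_1T(\omega)D_2^{-1}$. We make this replacement, scale $T^*$ in the same way, and keep the names $R,X_0,P,T,T^*,\omega$. Ranks are unchanged, distances change by a factor $1+o(1)$, and $P$ changes by $o(1)$. The derivative bounds still hold.

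*Expansion over subsets.* Let $\omega^I$ agree with $\omega$ on $I$ and equal $1$ elsewhere. Inclusion–exclusion gives
$$\mathbb E\,T(\omega)=\sum_{J\subseteq[2N]}T_J,\qquad T_J=\sum_{I\subseteq J}(-1)^{|J\setminus I|}\,\mathbb E\,T(\omega^I).$$
If $F$, $F'$ and $F''$ are bounded by $b$, then $|F(x)-F(0)-F'(0)\chi(x)|\le3b\,\chi(x)^2$. Hence $|\mathbb EF(\zeta_j)-F(0)|\le3bs_j$. The matrix $T_J$ is obtained by applying this difference operator in each variable of $J$, and the operator commutes with differentiation in the other variables. Therefore
$$\|T_J\|\le C\prod_{j\in J}s_j . \tag{2}$$

Take $f\in\ker R$ and $g\in\ker R^\top$. Let $J_1,J_2\subseteq[N]$ index the upper and lower parts of $J$. If $\Omega_1f=f$, then $(\Omega_1+R^\top\Omega_2R)f=f$, and so $f^\top T(\omega)=0$. If $\Omega_2g=g$, then $T(\omega)g=0$. Applying this to each $\omega^I$ gives
$$f_{J_1}=0\ \Rightarrow\ f^\top T_J=0,\qquad g_{J_2}=0\ \Rightarrow\ T_Jg=0 . \tag{3}$$

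For a general $f\in\ker R$ there is $f'\in\ker R$ with $f'_{J_1}=f_{J_1}$ and $\|f'\|\le C\|f_{J_1}\|$. For the original $R$, this holds because each of the finitely many restriction maps has a bounded right inverse on its image. The diagonal rescaling changes the constant by a factor $1+o(1)$. Choose $g'$ in the same way. By (3) we have $f^\top T_Jg=f'^\top T_Jg'$, so (2) yields
$$|f^\top T_Jg|\le C\,\|f_{J_1}\|\,\|g_{J_2}\|\prod_{j\in J}s_j . \tag{4}$$

Now define
$$\theta_j=\frac{\omega_j-1}{1+(\omega_j-1)P_{jj}},\qquad\Theta=\operatorname{diag}(\mathbb E\theta_j),\qquad\Sigma=\operatorname{diag}(\mathbb E\theta_j^2).$$
The denominator lies between $1$ and $\omega_j$, so $|\theta_j|\ge1-e^{-|\zeta_j|}\ge|\chi(\zeta_j)|/2$. Hence $\Sigma_{jj}\ge s_j/4$.

The right side of (4) vanishes unless both $J_1$ and $J_2$ are nonempty. In that case it is at most $C(\max_js_j)^{|J|-2}\|\Sigma_1f\|\|\Sigma_2g\|$. Consequently
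$$f^\top\mathbb E\,T(\omega)\,g=\sum_{j,i\in[N]}f^\top T_{\{j,N+i\}}\,g+o(1)\,\|\Sigma_1f\|\,\|\Sigma_2g\| . \tag{5}$$
This estimate does not require the $s_j$ to be comparable to each other.

*The pair terms.* Fix $J=\{j,N+i\}$. Proper subsets of $J$ contribute zero, so $f^\top T_Jg=\mathbb E[f^\top T(\omega^J)g]$. Let $Q$ be the upper right block of $P$, which has rank $r$. Put
$$y=(0,g),\qquad\widehat y=X_0T(\omega^J)g,\qquad z=(\operatorname{diag}(\omega^J)-I)(y-\widehat y).$$
The vector $z$ is supported on $J$. Since $Py=0$, the normal equations say that $\widehat y=Pz$. Substituting this into the definition of $z$ gives
$$z_j=-\theta_jQ_{ji}z_{N+i},\qquad z_{N+i}=\theta_{N+i}(g_i-Q_{ji}z_j).$$

Each $\theta_j$ lies between $-1/(1-P_{jj})$ and $1/P_{jj}$. Up to $o(1)$, we therefore have $\theta_j\in[-10,\frac{10}9]$, $\theta_{N+i}\in[-\frac{10}9,10]$ and $|Q_{ji}|\le\frac1{10}$. Thus $1-\theta_j\theta_{N+i}Q_{ji}^2\in[\frac12,3]$, and we can solve for $z_j$. Since $(f,0)=X_0f$ is fixed by $P$,
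$$f^\top T(\omega^J)g=(f,0)^\top Pz=f_jz_j=-f_jg_i\left(\theta_j\theta_{N+i}Q_{ji}+\frac{\theta_j^2\theta_{N+i}^2Q_{ji}^3}{1-\theta_j\theta_{N+i}Q_{ji}^2}\right).$$
By independence, the sum in (5) equals
$$-f^\top\Theta_1Q\Theta_2\,g-f^\top\Sigma_1K\Sigma_2\,g,\qquad\text{where }K_{ji}=\kappa_{ji}Q_{ji}^3,\quad\kappa_{ji}\in[\tfrac13,2]. \tag{6}$$

The matrix $K$ does not depend on $f$ or $g$. Recall that $Q_{ji}=a_j^\top a_i/10+o(1)$. So the diagonal entries of $K$ are at least $\frac1{3000}-o(1)$. By (1), its absolute off-diagonal row and column sums are at most $\frac1{6000}+o(1)$. Its smallest singular value is therefore at least $10^{-4}$.

*Choice of test vectors.* Each of the four conditions
$$R^\top g=0,\qquad T^*g=0,\qquad Q\Theta_2g=0,\qquad R\,\Sigma_1^{-1}K\Sigma_2\,g=0$$
has codimension at most $r$. Since $N=5r$, some $g\ne0$ satisfies all four. Let $f=\Sigma_1^{-1}K\Sigma_2g$. Then $f\in\ker R$ and $\|\Sigma_1f\|\ge10^{-4}\|\Sigma_2g\|>0$, and (6) equals $-\|\Sigma_1f\|^2$. For small enough $\delta$, (5) gives
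$$|f^\top(\mathbb E\,T(\omega)-T^*)g|\ge c\,\|\Sigma_1f\|\,\|\Sigma_2g\|\ge c\,\min_js_j^2\;\|f\|\,\|g\| .\qquad\blacksquare$$

We now relate the variance of a weight to the number of responses behind it. Call a random variable *$\Lambda$-sparse* if it is a finite sum of independent nonnegative variables whose probabilities of being nonzero are each at most $\frac12$ and sum to at most $\Lambda$. Let $\Delta(\omega)=\Gamma_{X_0}(\omega)-X_0^\dagger$ for regular $\omega$, and let $\Delta(\omega)=0$ otherwise. Note that $\|\Delta\|\le C$ and $\Delta X_0=0$.

**Lemma 7.** *There are $\eta,c>0$ with the following property. If $\omega_1,\dots,\omega_{2N}$ are independent and $\Lambda$-sparse, and $\mathbb E\|\Delta\|_F^2+\Pr(\omega\text{ singular})\le\eta$, then*
$$\|\mathbb E\Delta\|+\Pr(\omega\text{ singular})\ge c/\Lambda^2 .$$

**Proof.** In this proof $o(1)$ refers to $\eta\to0$. With probability $1-o(1)$, the weights are regular and $H=X_0\Gamma_{X_0}(\omega)=P+o(1)$. The matrix $\Omega H$ is symmetric, so $\omega_iH_{ij}=\omega_jH_{ji}$. Since the graph of $P$ is connected, on this event all weights are positive and all their ratios are $1+o(1)$.

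By independence and Fubini's theorem, there is a fixed value $w>0$ of $\omega_1$ such that, with probability $1-o(1)$, we have $\omega_j/w=1+o(1)$ for all $j\ge2$. Comparing $\omega_1$ with $\omega_2$ gives the same for $j=1$. Divide all weights by $w$, which changes neither $\Delta$ nor sparsity. For small $\eta$ we then have
$$\Pr(|\omega_j-1|>\delta/2)\le\delta\qquad\text{and}\qquad\mu_j:=\mathbb Ee^{-\omega_j}\in[\tfrac14,\tfrac12].$$

Write $e^{-\omega_j}=\prod_tY_t$, where the $Y_t\in(0,1]$ are independent, $p_t=\Pr(Y_t\ne1)\in(0,\frac12]$ and $\sum_tp_t\le\Lambda$. Let $b_t=1-\mathbb EY_t$. Cauchy–Schwarz gives $b_t^2\le p_t\mathbb E(1-Y_t)^2$, so $\operatorname{Var}Y_t\ge b_t^2/(2p_t)$. Also $\sum_tb_t\ge1-\mu_j$. Hence
$$\operatorname{Var}[e^{-\omega_j}]=\mu_j^2\Big(\prod_t\Big(1+\frac{\operatorname{Var}Y_t}{(\mathbb EY_t)^2}\Big)-1\Big)\ge\mu_j^2\sum_t\frac{b_t^2}{2p_t}\ge\frac{\mu_j^2(1-\mu_j)^2}{2\Lambda}\ge\frac c\Lambda .$$

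Apply Lemma 6 to $\omega+\tau\mathbf 1$ with $T^*=T(\mathbf 1)$, and let $\tau\downarrow0$. The matrices $T(\omega+\tau\mathbf 1)$ are bounded, and they converge to $T(\omega)$ when $\omega$ is regular. Thus $c/\Lambda^2\le\|\mathbb E\Delta\|+C\Pr(\omega\text{ singular})$. $\blacksquare$

## 4 Proof of Theorem 2

We prove part 1 here and part 2 in Appendix A.

**The matrix.** Let $m=\lfloor d/N\rfloor$ and $L=\lceil C_0k_0^3\rceil$, where $C_0$ is a sufficiently large constant. Form the block diagonal matrix with $m$ copies of $X_0$ and one identity block of order $d-Nm$. Replace each row by $L$ copies scaled by $L^{-1/2}$, and call the result $Z$. It has $n\le2dL$ rows, each of norm at most $L^{-1/2}$, and $Z^\top Z\succeq I$.

For $u\in\mathbb R^d$ let $u_1,\dots,u_m\in\mathbb R^N$ be its first $m$ blocks. Define a positive definite matrix $M$ by
$$\|Mu\|^2=\frac\phi{2d}\|u\|^2+\frac\lambda{2Nm}\Big\|\sum_{b=1}^mu_b\Big\|^2, \tag{7}$$
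and set $X=ZM^{-1}$. Then $(X^\top X)^{-1}\preceq M^2$, with $\operatorname{tr}M^2=(\phi+\lambda)/2\le\phi$ and $\|M^2\|\le\lambda$. Also $\Gamma_X(\omega)=M\Gamma_Z(\omega)$.

Fix an $\epsilon$-accurate independent design of size $k$. We may assume $k\le k_0$. Write $\Gamma=\Gamma_Z(\omega)$ and $\epsilon_1=2d\epsilon/\phi$, so that $1/L\le\epsilon_1\le1$. For $H\subseteq[n]$, let $\Gamma_H$ and $Z_H$ consist of the corresponding columns of $\Gamma$ and rows of $Z$. The next two lemmas are proved in Appendix A.

**Lemma 8.** *For each fixed $H\subseteq[n]$, with probability at least $0.89$ the weights are regular and $\|\Gamma_H\|_F^2\le C\epsilon_1|H|$. The constant does not depend on $C_0$.*

**Lemma 9.** *If $Y_b$ are independent, $|Y_b|\le B$ and $\Pr(|\sum_bY_b|\le t)\ge\frac34$, then $|\sum_b\mathbb EY_b|\le4t+11B$.*

**The term $\phi/\epsilon$.** For regular weights,
$$d=\operatorname{tr}(\Gamma_SZ_S)\le\|\Gamma\|_F\sqrt{|S|/L}.$$
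Lemma 8 with $H=[n]$ then shows that $|S|\ge cd/\epsilon_1$ with probability at least $0.89$. Hence
$$k\ge c\,\phi/\epsilon . \tag{8}$$

**Removing frequently queried rows.** Let $H=\{i:\Pr(\omega_i>0)>\frac12\}$, so that $|H|\le2k_0$. Let $\omega'$ be $\omega$ with its entries in $H$ set to zero. This is again an independent design.

Consider a response $y$ that is constant on the $L$ copies of each row and satisfies $Z^\top y=0$. Then $w^*=0$ and $\xi=y$. Moreover,
$$\|Z_H\|\le\sqrt{2k_0/L},\qquad\|y_H\|\le\sqrt{2k_0/L}\,\|y\|.$$
With probability at least $0.79$, the event of Lemma 8 holds and $\|M\Gamma y\|\le\sqrt\epsilon\|y\|$. The latter implies $\|\Gamma y\|\le\|y\|$.

On this event $\|\Gamma_HZ_H\|\le Ck_0/\sqrt L\le\frac12$. Since $Z^\top\Omega'Z=Z^\top\Omega Z\,(I-\Gamma_HZ_H)$, the weights $\omega'$ are regular, and
$$\Gamma_Z(\omega')y-\Gamma y=(I-\Gamma_HZ_H)^{-1}\Gamma_H(Z_H\Gamma y-y_H).$$
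By the choice of $C_0$, this vector has norm at most $Ck_0L^{-1/2}\|y\|\le k_0^{-1/2}\|y\|\le\sqrt{\epsilon/\lambda}\,\|y\|$. So for each such $y$, with probability at least $0.79$,
$$\omega'\text{ is regular and }\|M\Gamma_Z(\omega')y\|^2\le4\epsilon\|y\|^2 . \tag{9}$$

**Making the blocks independent.** Let $\Lambda=4k/m$. At most $m/4$ blocks have more than $\Lambda$ queried rows in expectation. For a design of form (a), at most $m/4$ blocks receive a given draw with probability above $4/m$. Choose a set $\mathcal B$ of $\lfloor m/100\rfloor$ blocks outside these exceptional sets.

For form (a), the number of draws landing in $\mathcal B$ is $\mathrm{Binomial}(K,p)$ with $p\le0.04$. This law is within total variation distance $p$ of $\mathrm{Poisson}(Kp)$ (Barbour and Hall, 1984). Replace the number of these draws by the Poisson variable. The rows in $\mathcal B$ now receive independent weights. Their inclusion probabilities have not increased, because $1-e^{-Kq}\le1-(1-q)^K$. For form (b), no change is needed.

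For $b\in\mathcal B$, let $\omega^b_j$ be the total weight now on the $L$ copies of row $j$ in block $b$. These variables are independent and $\Lambda$-sparse. Put $\Delta_b=\Delta(\omega^b)$.

Take any vectors $y_b\in\mathbb R^{2N}$, $b\in\mathcal B$, of norm at most $1$. Give each copy of row $j$ in block $b$ the response $((I-P)y_b)_j/\sqrt L$, and use zero responses outside $\mathcal B$. Then $Z^\top y=0$ and $\|y\|^2\le m$. For regular weights, the estimate is $\Delta_by_b$ in block $b\in\mathcal B$ and zero elsewhere. By (7) and (9), with probability at least $\frac34$, all the $\omega^b$ are regular and
$$\sum_{b\in\mathcal B}\|\Delta_by_b\|^2\le4\epsilon_1m,\qquad\Big\|\sum_{b\in\mathcal B}\Delta_by_b\Big\|\le Cm\sqrt{\epsilon/\lambda}. \tag{10}$$

**The term $d\log d$.** The blocks are independent and are all regular with probability at least $\frac34$. Therefore
$$\sum_{b\in\mathcal B}\Pr(\omega^b\text{ singular})\le\log\tfrac43<1 . \tag{11}$$
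Since $1-p\ge4^{-p}$ on $[0,\frac12]$, each block receives no weight with probability at least $4^{-\Lambda}$. Hence $|\mathcal B|\,4^{-\Lambda}\le1$, which gives
$$k\ge c\,d\log d . \tag{12}$$

**The fourth-root term.** We apply Lemma 9 to (10) in two ways. First, for each $j\in[2N]$, take $y_b=e_j$ and $Y_b=\|\Delta_be_j\|^2$. Second, for each $j\in[N]$, take $y_b$ to be a unit vector along row $j$ of $\mathbb E\Delta_b$, and $Y_b=e_j^\top\Delta_by_b$. Summing over $j$ in each case gives
$$\sum_{b\in\mathcal B}\mathbb E\|\Delta_b\|_F^2\le C(\epsilon_1m+1),\qquad\sum_{b\in\mathcal B}\|\mathbb E\Delta_b\|\le C\big(m\sqrt{\epsilon/\lambda}+1\big).$$
By Markov's inequality, some block is at most four times the average in both of these sums and in (11). For that block,
$$\begin{aligned}\mathbb E\|\Delta_b\|_F^2+\Pr(\omega^b\text{ singular})&\le C(\epsilon_1+1/d),\\ \|\mathbb E\Delta_b\|+\Pr(\omega^b\text{ singular})&\le C\big(\sqrt{\epsilon/\lambda}+1/d\big).\end{aligned}$$
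The assumptions on $d$ and $\epsilon$ make the first bound at most $\eta$. Lemma 7 then gives
$$(d/k)^2\le C\big(\sqrt{\epsilon/\lambda}+1/d\big).$$

If $\lambda/\epsilon\le d^2$, this says that $k\ge c\,d(\lambda/\epsilon)^{1/4}$. If $\lambda/\epsilon>d^2$, the same conclusion follows from (8), because $\phi/\epsilon\ge\lambda/\epsilon\ge d(\lambda/\epsilon)^{1/4}$. Together with (8) and (12), this proves $k\ge c\,k_0$. $\blacksquare$

The assumption $\epsilon\le c\,\phi/d$ forces the weights in a typical block to concentrate, which Lemma 6 needs. We do not know whether Corollary 4 extends to larger $\epsilon$, where the term $\phi/\epsilon$ is already $O(d)$.

## Appendix A. Remaining proofs for Section 4

**Proof of Lemma 8.** We may assume that $H$ is nonempty. Let $y$ be standard Gaussian on $H$ and zero elsewhere, independent of $\omega$. We have $\|\xi\|\le\|y\|$. So by accuracy and (7), with probability at least $0.9$ the weights are regular and
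$$\|Fy_H\|^2\le\epsilon_1\|y\|^2,\qquad\text{where }F=(\Gamma-Z^\dagger)_H .$$
Markov's inequality gives $\Pr(\|y\|^2>200|H|)\le0.005$. For fixed $F\ne0$ and a small enough constant $\theta$,
$$\Pr\big(\|Fy_H\|^2\le\theta\|F\|_F^2\big)\le e\,\mathbb E\exp\Big(-\frac{\|Fy_H\|^2}{\theta\|F\|_F^2}\Big)\le e\,(1+2/\theta)^{-1/2}\le0.005 .$$
Thus, with probability at least $0.89$, the weights are regular and $\|F\|_F^2\le200\epsilon_1|H|/\theta$. Each column of $Z^\dagger$ has squared norm at most $1/L\le\epsilon_1$, and the claim follows. $\blacksquare$

**Proof of Lemma 9.** Let $Y=\sum_bY_b$ have variance $s^2$. The case $s=0$ is immediate. Otherwise, by the Berry–Esseen theorem, the distribution function of $Y$ is uniformly within $2B/s$ of a Gaussian one with variance $s^2$. Hence $\frac34\le(t+4B)/s$. By Chebyshev's inequality, the event $|Y-\mathbb EY|\le2s$ intersects the event $|Y|\le t$. So $|\mathbb EY|\le t+2s\le4t+11B$. $\blacksquare$

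**Proof of Theorem 2, part 2.** *Leveraged volume sampling* draws $\pi\in[n]^k$ with probability proportional to
$$\det\Big(\sum_tx_{\pi_t}x_{\pi_t}^\top/l_{\pi_t}\Big)\prod_tl_{\pi_t}$$
and gives draw $t$ the weight $1/l_{\pi_t}$. We use three results of Dereziński et al. (2018, 2022):

- Up to order, the sample consists of a volume sample of size $d$ and $k-d$ i.i.d. leverage score draws.
- The estimator is unbiased for every $k\ge d$.
- For each $\epsilon'>0$, some $k=O(d\log d+d/\epsilon')$ gives $\mathbb E\|X(\widehat w-w^*)\|^2\le\epsilon'\|\xi\|^2$ for all $y$.

The design is the same for $X$ and for $Z$. Let $u=M^{-1}(\widehat w-w^*)$, and condition on the block in which each draw lands. The determinant factors over the blocks of $Z$, so the blocks receive independent leveraged volume samples. Their errors $u_b$ are therefore conditionally independent with mean zero. Using (7), $Nm\ge d/2$ and $Z^\top Z\succeq I$, we get
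$$\mathbb E\|Mu\|^2\le\frac{2\phi}d\,\mathbb E\|u\|^2\le\frac{2\phi}d\,\mathbb E\|Zu\|^2\le\frac{2\phi\epsilon'}d\|\xi\|^2 .$$
Take $\epsilon'=d\epsilon/(20\phi)$ and apply Markov's inequality. $\blacksquare$

## Appendix B. Proof of Theorem 3

In this appendix $\phi=\phi(X)$, $\lambda=\lambda(X)$, $M=(X^\top X)^{-1/2}$ and $u_i=Mx_i$. Then $\|u_i\|^2=l_i$, $\|Mu_i\|^2=v_i$, $\sum_iu_iu_i^\top=I$ and $\sum_i\xi_iu_i=0$. The error is linear in $\xi$, so we assume $\|\xi\|=1$.

If draw $t$ selects row $i=\pi_t$, define
$$z_t=\frac{u_i}{\sqrt{(k-1)q_i}},\qquad\eta_t=\frac{\xi_i}{\sqrt{(k-1)q_i}},\qquad g_t=\eta_tz_t,$$
$$A_t=z_tz_t^\top-\frac I{k-1},\qquad B_t=(I-A_t)^{-1}-I .$$
Both $A_t$ and $g_t$ have mean zero, and $\mathbb E\eta_t^2\le1/(k-1)$. Put $\rho=4d/(k-1)\le\frac12$ and $\psi=4\phi/(k-1)$. Then
$$\|z_t\|^2\le\rho,\qquad\|Mz_t\|^2\le\psi,\qquad\|A_t\|\le\rho,\qquad\mathbb EA_t^2\preceq\frac{2\rho}kI .$$
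Since $B_t^2\preceq4A_t^2$ and $0\preceq B_t-A_t\preceq2A_t^2$, both choices $D_t=A_t$ and $D_t=B_t$ satisfy
$$\|D_t\|\le2\rho,\qquad\mathbb ED_t^2\preceq\frac{8\rho}kI,\qquad\|\mathbb ED_t\|\le\frac{4\rho}k . \tag{13}$$

**An exact expansion.** Let $\gamma_i=1/(kq_i-l_i)$. For $i=\pi_t$, the Sherman–Morrison formula gives $(I-A_t)^{-1}=\frac{k-1}k(I+\gamma_iu_iu_i^\top)$. Consequently
$$G:=I+\sum_tB_t=\frac{k-1}k\sum_t\gamma_{\pi_t}u_{\pi_t}u_{\pi_t}^\top,\qquad b_1:=\sum_t(I+B_t)g_t=\sum_t\gamma_{\pi_t}\xi_{\pi_t}u_{\pi_t}.$$
Thus $\widehat w-w^*=\frac{k-1}kMG^{-1}b_1$ whenever $G$ is invertible.

By the matrix Chernoff bound (Tropp, 2012), $\sum_tu_{\pi_t}u_{\pi_t}^\top/(kq_{\pi_t})\succeq\frac12I$ except with probability $d\,e^{-k/(32d)}\le0.01$. In that case $G\succeq\frac14I$.

For $j\ge1$ define
$$a_j=\sum A_{t_1}\cdots A_{t_{j-1}}g_{t_j},$$
where the sum is over sequences in $[k]^j$ whose consecutive entries differ. For $j\ge2$, define $b_j$ in the same way with the first factor $A_{t_1}$ replaced by $B_{t_1}$.

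In $\sum_tB_ta_j$, the terms with $t\ne t_1$ sum to $b_{j+1}$. The terms with $t=t_1$ sum to $b_j-a_j$. For $j=1$ this is the definition of $b_1$, and for $j\ge2$ it follows from $B_tA_t=B_t-A_t$. Hence $Ga_j=b_j+b_{j+1}$, and
$$G^{-1}b_1=a_1-a_2+a_3-G^{-1}b_4 .$$
By Markov's inequality and $\|M\|^2=\lambda$, the theorem follows from the next lemma.

**Lemma 10.** *We have $\mathbb E\|b_4\|^2\le C\rho^4$, and $\mathbb E\|Ma_j\|^2\le C\psi$ for $j=1,2,3$.*

**Proof.** For a vector-valued function $F$ of $p\le4$ independent draws, let
$$\mathcal N(F)=\max_{J\subseteq[p]}\ k^{2p-|J|}\;\mathbb E\big\|\mathbb E[F\mid\pi_J]\big\|^2 .$$
We first note that the sum of $F(\pi_{t_1},\dots,\pi_{t_p})$ over distinct $t_1,\dots,t_p$ has second moment at most $C\mathcal N(F)$. To see this, take the Hoeffding (1948) decomposition $F=\sum_JF_J$, in which $\mathbb E\|F_J\|^2\le\mathbb E\|\mathbb E[F\mid\pi_J]\|^2$. In the sum of $F_J$, each of at most $k^{|J|}$ terms is repeated at most $k^{p-|J|}$ times, and terms with different index sets are orthogonal.

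We group the terms of $a_j$ and $b_4$ by which indices coincide. It suffices to bound $\mathcal N$ for each of these finitely many patterns.

*The remainder.* We have $\mathcal N(g_t)=k\,\mathbb E\|g_t\|^2\le2\rho$. We claim that $\mathcal N(D_sF)\le C\rho\,\mathcal N(F)$, whether $s$ is a new draw or one that already occurs in $F$. For a given $J$ there are four cases, each using (13).

- If $s$ is new and $s\in J$, compare with the term for $(F,J\setminus\{s\})$. The prefactor gains a factor $k$ and the second moment a factor at most $8\rho/k$.
- If $s$ is new and $s\notin J$, compare with $(F,J)$. The prefactor gains a factor $k^2$ and the second moment a factor at most $(4\rho/k)^2$.
- If $s$ occurs in $F$ and $s\in J$, the prefactor is unchanged and the second moment gains a factor at most $4\rho^2$.
- If $s$ occurs in $F$ and $s\notin J$, let $h=\mathbb E[F\mid\pi_{J\cup\{s\}}]$, and write $\mathbb E_s$ for expectation over draw $s$. Cauchy–Schwarz gives $\|\mathbb E_s[D_sh]\|^2\le(8\rho/k)\,\mathbb E_s\|h\|^2$. The prefactor is $k$ times that for $(F,J\cup\{s\})$.

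Applying the claim three times gives $\mathbb E\|b_4\|^2\le C\rho^4$.

*The first three terms.* We have $\mathcal N(Mg_t)\le2\psi$. Also $\mathbb E[MA_s]=0$ and
$$\mathbb E[A_sM^2A_s]\preceq\mathbb E\big[\|Mz_s\|^2z_sz_s^\top\big]\preceq\frac{2\psi}kI .$$
So $\mathcal N(MA_sF)\le2\psi\,\mathcal N(F)$ when $s$ is new. Together with the claim, this covers every pattern except $MA_sA_tg_s$ with $s\ne t$.

For that pattern, the conditional expectation vanishes unless $t\in J$. If $J=\{s,t\}$, the bound $\|MA_s\|\le2\sqrt\psi$ shows that the term is at most $4\psi\,\mathcal N(A_tg_s)\le C\psi$.

If $J=\{t\}$, we use $\mathbb E g_s=0$ to write $\mathbb E_s[MA_sA_tg_s]=h_t-\mathbb Eh_t$, where
$$h_t=\mathbb E_s\big[Mz_s\,\eta_s\,(z_s^\top z_t)^2\big].$$
By Cauchy–Schwarz,
$$\|h_t\|^2\le\mathbb E_s\big[\|Mz_s\|^2(z_s^\top z_t)^2\big]\;\mathbb E_s\big[\eta_s^2(z_s^\top z_t)^2\big]\le\frac{\psi\rho}{k-1}\,\mathbb E_s\big[\eta_s^2(z_s^\top z_t)^2\big].$$
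The last expectation has mean at most $\rho/(k-1)^2$ over draw $t$. Hence $k^3\,\mathbb E\|h_t-\mathbb Eh_t\|^2\le8\psi\rho^2\le C\psi$. $\blacksquare$
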